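# Almost Sure Precision Bipartite Tracking for Stochastic Networked Systems with Unmeasured States under a Sharp Drift Growth Condition

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study bipartite consensus tracking (BCT) for unknown stochastic strict-feedback followers that measure only their first few states, possibly only their outputs. The graph is structurally balanced and rooted at the leader. Control directions are known, and actuator faults have bounded bias and leave a positive total effectiveness. The nonlinearities may grow arbitrarily in the measured states, while their growth exponents in the unmeasured states must lie strictly below explicit critical values. For a second-order follower measuring its output, these values are 3 for the drift and 2 for the diffusion. We construct a distributed, approximation-free switching controller that monitors the measurement on all small time scales. With probability one it meets the prescribed precision and settling time, and all signals are globally bounded in probability. The drift condition is sharp: at each critical exponent there is a plant for which no causal controller using these measurements prevents explosion from every initial state. For an $n$-th order follower under output feedback, precision $\sigma_\infty$ costs an input of size at most $\sigma_\infty^{-(2n-1)-o(1)}$ in every finite $L^p$ norm. This exponent is optimal over the class.

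## I. INTRODUCTION

In a network with cooperative and antagonistic links, agents can agree in modulus while splitting into two groups of opposite sign [2]. BCT asks the two groups to follow a leader and its mirror image. Lewis [1] considered this task for stochastic strict-feedback followers with actuator faults. Theorem 1 of [1] states that a fuzzy adaptive controller gives semi-global boundedness in probability and a prescribed precision after a prescribed time. That controller needs the full state, and its fuzzy approximations are valid only on compact sets. The case of unmeasured states is left there for future work.

For deterministic plants, funnel control [3] and low-complexity prescribed performance control [4] enforce error bounds without approximators. Network versions appear in [5], [6], and a recent output-feedback design in [7]. For stochastic plants, Yan *et al.* [8] obtained fuzzy BCT with a performance specification independent of the initial condition, and Zhang *et al.* [9] combined prescribed performance with a fuzzy observer. Berger and Nüske [10] confined the mean of a Langevin equation to a funnel. Reciprocal barrier functions give almost sure constraints for known models, at the price of unbounded inputs [11], [12].

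Global stochastic output feedback is available for nonlinearities that depend on the output [13] and under linear growth in the unmeasured states [14], [15]. Practical tracking under polynomial growth conditions is treated in [16]. These works concern stabilization or eventual accuracy, rather than a bound obeyed by almost every path at all times. Some growth restriction is to be expected. Mazenc, Praly and Dayawansa [17] showed that a hidden state can escape while the output stays bounded. In second order, this obstructs continuous dynamic output feedback beyond quadratic growth. It is therefore natural to ask how much growth can be tolerated when Brownian noise masks the hidden state and every causal controller is allowed.

The contributions are as follows.

1) Theorem 1 gives global, almost sure BCT when follower $i$ measures its first $m_i\ge1$ states, under subcritical growth in the others. With full measurement the growth assumption is void, so the plants of [1] are covered. With $m_i=1$, the theorem answers the question left in [1] for the subcritical class.

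2) Theorem 2 shows that no drift exponent can be raised to its critical value, even for a controller that knows the model. Under output feedback, the critical exponent of the $l$-th state in the $j$-th equation is $(2j-1)/(2l-3)$. To our knowledge this threshold is new.

3) Under output feedback, all moments of the states and inputs are bounded uniformly in time. Theorem 3 shows that their dependence on the precision has the optimal exponent over the class, even among controllers with full information.

Section II collects preliminaries and Section III states the problem. Section IV constructs the controller, which is analyzed in Section V. Section VI proves the two sharpness results, and Section VII concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $u(t-)$ is a left limit. Empty sums and maxima are zero. Positive constants $c,C$ may change from line to line. The filtration satisfies the usual conditions, $W$ is a vector Brownian motion, and initial states are deterministic.

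## II. PRELIMINARY KNOWLEDGE

### A. Graph Theory

There are $N$ followers with outputs $y_i$ and a leader with signal $y_r$. Follower $i$ hears follower $\ell\ne i$ if $a_{i\ell}\ne0$, and hears the leader if $b_i\neq0$. Put $a_{ii}=0$, $q_i=\sum_\ell|a_{i\ell}|+|b_i|$ and $H=\mathrm{diag}(q_i)-[a_{i\ell}]$. The bipartite consensus errors of [1] are the entries of

$$z=Hy-by_r.\tag{1}$$

*Assumption 1:* Every follower is reachable from the leader. There are signs $s_i=\pm1$ with $a_{i\ell}s_is_\ell\ge0$ and $b_is_i\ge0$. The signal $y_r$ is deterministic and $C^1$, and $y_r,\dot y_r$ are bounded.

It follows that $Hs=b$, so $z=H(y-sy_r)$. The next fact is a standard maximum principle.

*Lemma 1:* There are $\varpi_i>0$ such that, if $v\in\mathbb R^N$ and $i$ maximizes $|v_i|/\varpi_i$, then $\mathrm{sgn}(v_i)(Hv)_i\ge|v_i|/\varpi_i$. In particular, $|v_\ell|\le\varpi_\ell\max_i|(Hv)_i|$ for all $\ell$.

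*Proof:* Consider the Markov chain that jumps from $i$ to $\ell$ at rate $|a_{i\ell}|$ and is absorbed at rate $|b_i|$. Its mean absorption times $\varpi_i$ are finite by reachability, and they satisfy $q_i\varpi_i-\sum_\ell|a_{i\ell}|\varpi_\ell=1$. Now use $|v_\ell|\le\varpi_\ell|v_i|/\varpi_i$. ∎

### B. Stochastic Tools

*Definition 1:* A process $Y$ defined on a random interval $[0,\zeta)$ is *bounded in probability* if

$$\lim_{R\to\infty}\ \sup_{t\ge0}\ P\Big(\sup_{[t,t+1]\cap[0,\zeta)}\|Y\|>R\Big)=0.$$

Such a process is almost surely bounded on each $[0,T]\cap[0,\zeta)$.

*Lemma 2:* [18] Let $M$ be a continuous local martingale with $M(0)=0$.

1. Almost surely, $M$ and $\langle M\rangle$ have the same intervals of constancy.
2. If $\langle M\rangle_T\le v$, then $P(\sup_{[0,T]}|M|\ge x)\le2e^{-x^2/(2v)}$.
3. An Itô process with coefficients bounded by $R$ on an interval of length at most 2 has, almost surely, modulus of continuity $O(\sqrt{h\log(1/h)})$. The mean of its $1/3$-Hölder seminorm is bounded in terms of $R$.

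We use the increasing odd function

$$\Psi(x)=\frac{x}{(1-x^2)^3},\qquad |x|<1.\tag{2}$$

*Lemma 3:* Let $0<\varepsilon\le1$. Suppose that, up to a stopping time $\zeta$, we have $|\xi|<\varepsilon$, $\xi(0)=0$ and $d\xi=(-\Psi(\xi/\varepsilon)+F)dt+G\,dW$. If $F$ and $G$ are bounded in probability, so is $\Psi(\xi/\varepsilon)$.

*Proof:* Put $x=\xi/\varepsilon$, $D=\varepsilon^{-1}\int(F\,dt+G\,dW)$ and $I=[(t-1)_+,t+1]\cap[0,\zeta)$. Fix $\eta>0$. Truncate $F,G$ and apply parts 1 and 3 of Lemma 2. This gives $A$, independent of $t$, such that with probability at least $1-\eta$ the $1/3$-Hölder seminorm of $D$ on $I$ is at most $A$.

On this event, suppose $x(t_1)\ge1-\delta$ for some $t_1\in I$ with $t_1\ge t$, where $\delta\le1/4$. Let $t_0\in I$ be the earliest time such that $x\ge1-2\delta$ on $[t_0,t_1]$, and put $h=t_1-t_0$. On that interval $\Psi(x)\ge1/(128\delta^3)$, so

$$x(t_1)-x(t_0)+\frac{h}{128\delta^3}\le Ah^{1/3}.$$

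If $x(t_0)=1-2\delta$, then $\delta\le Ah^{1/3}$ and $h^{2/3}\le128A\delta^3$, whence $\delta\ge1/(128A^3)$. Otherwise $t_0=t-1$ and $1\le h\le2$, whence $1/(128\delta^3)\le2A+1$. Both alternatives fail for a small $\delta$ depending only on $A$. The lower boundary is symmetric. ∎

### C. Finite-Time Performance Function

*Definition 2:* A finite-time performance function (FTPF) is a nonincreasing $\sigma:[0,\infty)\to(0,\infty]$, finite for $t>0$, such that $1/\sigma$ is $C^1$ and $\sigma(t)=\sigma_\infty>0$ for $t\ge T_s$.

The function proposed in [1],

$$\sigma(t)=(\sigma_0-\sigma_\infty)e^{-\varsigma t/(T_s-t)}+\sigma_\infty,\qquad t<T_s,\tag{3}$$

is an example. Another is $\sigma(t)=\sigma_\infty/\sin^2(\pi t/(2T_s))$ for $t<T_s$. It has $\sigma(0)=\infty$ and so admits every initial error.

### D. A Linear Output-Feedback Loop

Consider a chain of $d$ integrators with a high-gain observer, as in [19]. In time $s$, for $1\le j\le d$, let

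$$\begin{aligned}
dX_j&=X_{j+1}ds+dD_j, & X_{d+1}&=\beta(s)v,\\
\hat X_j'&=\hat X_{j+1}+\tbinom dj k^{2j}(X_1-\hat X_1), & \hat X_{d+1}&=0,\\
v&=-k\textstyle\sum_{j=1}^d\binom{d-1}{j-1}\hat X_j.
\end{aligned}\tag{4}$$

Here $\beta$ is measurable with values in $[\beta_-,\beta_+]\subset(0,\infty)$, and $D$ is continuous. The first line is read in integral form.

*Lemma 4:* There are $k_0,c,C$, depending only on $d,\beta_\pm$, with the following property. If $k\ge k_0$ and each $D_j$ changes by at most $\delta$ over intervals of length at most one, then $Z=(X,\hat X)$ satisfies

$$\|Z(s)\|\le k^C\big(e^{-cs}\|Z(0)\|+\delta\big).\tag{5}$$

*Proof:* First let $D=0$. Put $\bar X=(X_1,\dots,X_{d-1})$, $S=\sum_j\binom{d-1}{j-1}X_j$ and $\eta_j=k^{2(d-j)}(X_j-\hat X_j)$. With $B_0,B_1$ the last coordinate vectors,

$$\bar X'=A_1\bar X+B_1S,\quad S'=\beta v+O(\|\bar X\|+|S|),\quad \eta'=k^2A_0\eta+B_0\beta v,$$

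and $v=-kS+O(k\|\eta\|)$. The matrices $A_0,A_1$ do not depend on $k$ and have $-1$ as their only eigenvalue. Let $A_i^TP_i+P_iA_i=-I$ and $V=\bar X^TP_1\bar X+S^2+\eta^TP_0\eta$. Then

$$V'\le-\|\bar X\|^2-2\beta_-kS^2-k^2\|\eta\|^2+C\big(\|\bar X\||S|+S^2+k|S|\|\eta\|+k\|\eta\|^2\big).$$

Since $Ck|S|\|\eta\|\le\beta_-kS^2+C'k\|\eta\|^2$, we get $V'\le-2cV$ for large $k$. The coordinate change and its inverse are polynomially bounded in $k$. Hence the transition matrix of the unperturbed system $Z'=\mathcal A(s)Z$ satisfies $\|\Phi(s,s_0)\|\le k^Ce^{-c(s-s_0)}$. Also $\|\mathcal A\|\le k^C$.

For general $D$, put $\bar D=(D-D(s_0),0)$. For $s_0\le s\le s_0+1$,

$$Z(s)=\Phi(s,s_0)Z(s_0)+\bar D(s)+\int_{s_0}^s\Phi(s,r)\mathcal A(r)\bar D(r)\,dr.$$

The last two terms have norm at most $k^C\delta$. Propagating these contributions from consecutive unit intervals by $\Phi$ and summing a geometric series proves (5). ∎

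## III. PROBLEM FORMULATION

Follower $i$ is described by

$$dx_{ij}=\big(x_{i,j+1}+f_{ij}(\bar x_{ij})\big)dt+g_{ij}(\bar x_{ij})dW,\quad1\le j\le n_i,\qquad y_i=x_{i1},\tag{6}$$

where $\bar x_{ij}=(x_{i1},\dots,x_{ij})$. The unknown functions $f_{ij},g_{ij}$ are locally Lipschitz and need not vanish at zero. The actuators enter through

$$x_{i,n_i+1}=\sum_{h=1}^M\mu_{ih}\big(\rho_{ih}(t)u_{ih}+\nu_{ih}(t)\big).\tag{7}$$

The follower measures $x_{i1},\dots,x_{im_i}$, where $1\le m_i\le n_i$.

*Control Objectives:*

(a) The closed loop has a global solution, and all its signals are bounded in probability.

(b) With probability one, $|z_i(t)|<\sigma(t)$ for all $i$ and all $t\ge0$.

*Assumption 2:* The signs of the constants $\mu_{ih}$ are known. The faults $\rho_{ih}\in[0,1]$ and $\nu_{ih}$ are progressively measurable. For unknown constants $\bar\nu$ and $\beta_->0$, we have $|\nu_{ih}|\le\bar\nu$ and $\sum_h|\mu_{ih}|\rho_{ih}\ge\beta_-$.

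This includes the faults of [1], under the uniform bounds used in its proof. From now on the index $i$ is omitted when only one follower is involved. For $m<l\le j\le n$, define

$$p_{jl}=\frac{2(j-m)+1}{2(l-m)-1},\qquad \tilde p_{jl}=\frac{2(j-m)}{2(l-m)-1}.\tag{8}$$

*Assumption 3:* For each follower there are an unknown $\theta\in(0,1)$ and an unknown nondecreasing function $\kappa$ such that, for $m<j\le n$,

$$|f_j|\le\kappa(\|\bar x_m\|)\Big(1+\sum_{l=m+1}^j|x_l|^{\theta p_{jl}}\Big),\quad
\|g_j\|\le\kappa(\|\bar x_m\|)\Big(1+\sum_{l=m+1}^j|x_l|^{\theta\tilde p_{jl}}\Big).\tag{9}$$

*Remark 1:* Assumption 3 is void if $m=n$. All exponents in (8) exceed one, so linear growth in the unmeasured states is always allowed. For $n=2$ and $m=1$, the drift may grow like any power of $|x_2|$ below 3, and the diffusion like any power below 2.

## IV. FAULT-TOLERANT CONTROLLER DESIGN

### A. Error Transformation

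Let $\sigma$ be an FTPF with $|z_i(0)|<\sigma(0)$ for all $i$, and let $\bar q\ge\max_iq_i$. Choose a common $\varepsilon\in(0,1]$ with

$$2\bar q\varepsilon<\min\{\sigma_\infty,\ \sigma(0)-\max_i|z_i(0)|\}.\tag{10}$$

If $\sigma(0)=\infty$, this choice is independent of the initial state. Put $\hat\sigma=\sigma-2\bar q\varepsilon$. Each follower computes and transmits one scalar reference:

$$\dot w_i=-\Psi(\hat z_i/\hat\sigma),\qquad\hat z=Hw-by_r,\qquad w_i(0)=y_i(0).\tag{11}$$

This first-order protocol is of the type studied in [5], and its use as a separate layer follows [6].

*Lemma 5:* System (11) has a global solution with $|\hat z_i|<\hat\sigma$, and $w,\dot w$ are bounded. For (3) with fixed $\sigma_0,\varsigma,T_s$ and $\varepsilon=\sigma_\infty/(4\bar q)$, the bounds are uniform as $\sigma_\infty\to0$.

*Proof:* Fix $t_0>0$ in the interval of existence, or take $t_0=0$ if $\sigma(0)<\infty$. With $r_i=\hat z_i/\hat\sigma$ and $v_i=\Psi(r_i)$,

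$$\hat\sigma\dot r_i=-(Hv)_i-b_i\dot y_r-\dot\sigma r_i.$$

Let $\Theta=\max_i|v_i|/\varpi_i$ and $\Theta_0=\sup_{t\ge t_0}(|\dot\sigma|+\max_i|b_i\dot y_r|)$. When $\Theta>\Theta_0$, Lemma 1 shows that every maximizing $|v_i|$ is strictly decreasing. Thus $\Theta\le\max\{\Theta(t_0),\Theta_0\}$ after $t_0$. This bounds $\dot w$ and keeps $r_i$ away from $\pm1$. Lemma 1 then bounds $w-sy_r$, so the solution is global. For (3), both $\Theta(0)$ and $\Theta_0$ stay bounded as $\sigma_\infty\to0$. ∎

For the measured states we adapt the cascade of [4]:

$$\xi_1=x_1-w,\qquad\alpha_j=-\Psi(\xi_j/\varepsilon),\qquad\xi_{j+1}=x_{j+1}-x_{j+1}(0)-\alpha_j\quad(1\le j<m).\tag{12}$$

All $\xi_j$ start at zero. Set $u_{h}=\mathrm{sgn}(\mu_h)u$. Then (7) equals $\beta(t)u$ plus a bounded term, where $\beta_-\le\beta\le\beta_+:=\sum_h|\mu_h|$. Put

$$d=n-m+1,\qquad\chi_1=\xi_m,\qquad\chi_j=x_{m+j-1}\ (2\le j\le d),\qquad\chi_{d+1}=\beta u.$$

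As long as $|\xi_1|,\dots,|\xi_m|<\varepsilon$, Itô's formula gives

$$d\xi_j=(\alpha_j+\tilde F_j)dt+\tilde G_jdW,\qquad1\le j<m,\tag{13}$$

$$d\chi_j=(\chi_{j+1}+F_j)dt+G_jdW,\qquad1\le j\le d.\tag{14}$$

A bound on $\alpha_1,\dots,\alpha_{j-1}$ bounds $\bar x_j$. It also bounds $\Psi'$ and $\Psi''$ at $\xi_1/\varepsilon,\dots,\xi_{j-1}/\varepsilon$. By induction, $\tilde F_j$ and $\tilde G_j$ are therefore bounded by a deterministic nondecreasing function of $\max_{l<j}|\alpha_l|$. The same argument and (9) give

$$|F_j|\le K\Big(1+\sum_{l=2}^j|\chi_l|^{\theta\frac{2j-1}{2l-3}}\Big),\qquad
\|G_j\|\le K\Big(1+\sum_{l=2}^j|\chi_l|^{\theta\frac{2j-2}{2l-3}}\Big).\tag{15}$$

Here $K(t)$ is a deterministic nondecreasing function of $\max_{l<m}|\alpha_l(t)|$. If $m=1$, then $K$ is a constant determined by the plant, the fault bounds and the bounds on $w,\dot w$.

### B. Fault-Tolerant Controller Design

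The controller runs in *cycles*, each with an integer *level* $k\ge1$. The rule for raising and lowering the level is reminiscent of the zooming in [20]. Define

$$L_k=e^{k^2},\qquad R_{k,j}=e^{2dk}L_k^{\,j-3/2},\quad1\le j\le d+1.\tag{16}$$

**Step 1: Control within a cycle.** A level-$k$ cycle starting at $\tau$ lasts at most $2^{-k}$. It uses the ramp $\chi^\circ(t)=\chi_1(\tau)(1-2^k(t-\tau))$ and

$$\begin{aligned}
\dot{\hat X}_j&=L_k\Big[\hat X_{j+1}+\tbinom djk^{2j}\Big(\frac{\chi_1-\chi^\circ}{R_{k,1}}-\hat X_1\Big)\Big],\qquad \hat X_{d+1}=0,\quad\hat X(\tau)=0,\\
u&=-kR_{k,d+1}\textstyle\sum_{j=1}^d\binom{d-1}{j-1}\hat X_j.
\end{aligned}\tag{17}$$

**Step 2: Alarms.** For $k\ge2$, *alarm $k$ is on* at time $t$ if at least one of the following holds, where $u(0-)=0$:

$$\max_{(t-1/L_k)_+\le t'\le t}|\chi_1(t)-\chi_1(t')|\ge R_{k,1},\qquad|\chi_1(t)|\ge\frac{\varepsilon k}{k+1},\qquad|u(t-)|\ge R_{k,d+1}.\tag{18}$$

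**Step 3: Switching.** The first cycle starts at time zero with level 1. A level-$k$ cycle ends when an alarm of index greater than $k$ is on, or when its time $2^{-k}$ has elapsed. The next cycle starts at once, with level

$$\max\{1,\ k-1,\ \text{largest index of an alarm that is on}\}.\tag{19}$$

Let $\lambda(t)$ be the right-continuous level process. A cycle that lasts its full time is *completed*. Any other cycle is followed by one of higher level.

This construction is well defined. Within a cycle the equations are locally Lipschitz on the domain $|\xi_j|<\varepsilon$, $j<m$, and so have a unique maximal strong solution. The cycle ends before $|\chi_1|$ reaches $\varepsilon$. On a compact interval of existence with $|\chi_1|<\varepsilon$, only finitely many alarms are ever on. Indeed, $u$ is bounded there, and the oscillation in (18) is $O(kL_k^{-1/2})=o(R_{k,1})$ by Lemma 2. Hence cycles have positive length and (19) is finite.

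We obtain a unique solution on a maximal interval $[0,\zeta)$. If $\zeta<\infty$, then either cycles accumulate at $\zeta$, or $(x,\alpha,\hat X)$ is unbounded in the last cycle. At each $t<\zeta$, all alarms $k>\lambda(t)$ are off. For these $k$ we also have $|u(t)|<R_{k,d+1}$, since $u(t)$ equals $u(t-)$ or zero. In particular, $|\chi_1|<\varepsilon$ on $[0,\zeta)$.

*Remark 2:* The controller uses no information on $f,g,\theta,\kappa$ or the fault bounds. It does assume exact continuous measurement, because (18) tests arbitrarily short time windows. It is not a continuous finite-dimensional system, so the obstruction in [17] does not apply to it. No deterministic bound on the input is claimed; compare [12].

## V. STABILITY ANALYSIS

*Theorem 1:* Let Assumptions 1–3 hold, let $\sigma$ be an FTPF with $|z_i(0)|<\sigma(0)$ for all $i$, and let $\varepsilon$ satisfy (10). Then the closed loop (6), (7), (11), (12), (17)–(19) has a unique strong solution on $[0,\infty)$, with finitely many switchings on bounded intervals. Moreover:

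(a) All plant states, inputs, virtual controls, controller states and levels are bounded in probability.

(b) With probability one, for all $i$ and all $t\ge0$,

$$|z_i(t)|<\sigma(t),\qquad|y_i(t)-s_iy_r(t)|<\varpi_i\sigma(t).$$

(c) For a follower with $m=1$, write $Y_j=x_j$ for $2\le j\le n$ and $Y_{n+1}=u$. For every $1\le p<\infty$,

$$\sup_{t\ge0}\Big(E\sup_{[t,t+1]}|Y_j|^p\Big)^{1/p}\le C\varepsilon^{-(2j-3)}e^{C\sqrt{\log(1/\varepsilon)}}.\tag{20}$$

The constant depends only on $p$, the plant, the fault bounds, the initial state and the bounds on $w,\dot w$.

*Proof:* Fix a follower. Lemma 3, applied successively to (13), shows that $\alpha_1,\dots,\alpha_{m-1}$ are bounded in probability on $[0,\zeta)$. Hence so is $K$. Put

$$\mathcal N_k=\max_{2\le j\le d}\frac{|\chi_j|}{R_{k,j}},\qquad\mathcal U_k=\max\Big\{\mathcal N_k,\frac{|u|}{R_{k,d+1}}\Big\},\qquad\delta_k=4k^3e^{-2dk}.$$

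Since $R_{k+1,j}/R_{k,j}=\exp((j-\frac32)(2k+1)+2d)$,

$$\mathcal N_{k+1}\le e^{-k}\mathcal N_k,\qquad\mathcal U_{k+1}\le e^{-k}\mathcal U_k,\qquad\mathcal N_k\le e^{(2d-3)k+3d}\mathcal N_{k+1}.\tag{21}$$

Throughout, $k\ge k_*:=\lceil\sqrt{2\log(1/\varepsilon)}\rceil+C_*$. The integer $C_*\ge4d+2$ is taken sufficiently large in terms of $d,\theta,\beta_\pm$ and $\chi(0)$. In particular,

$$R_{k,1}\le\varepsilon e^{-k},\qquad\mathcal N_k(0)\le1,\qquad 2/L_k\le2^{-k}.\tag{22}$$

The other constants in Steps 1–5 depend only on $d,\theta,\beta_\pm$.

**Step 1: An event on which the noise is small at every high level.** Let

$$M_{k,j}(t)=\int_0^tG_j\mathbf 1\{s<\zeta,\ \|G_j\|\le kL_k^{j-1}\}\,dW(s).$$

Let $I$ be a deterministic compact interval. Call a path *$k$-regular on $I$* if $K\le k$ on $I\cap[0,\zeta)$ and

$$|M_{k',j}(t)-M_{k',j}(t')|\le3k'^3L_{k'}^{j-3/2}$$

for all $k'\ge k$, $j\le d$ and $t,t'\in I$ with $|t-t'|\le1/L_{k'}$. Such a path is also $k'$-regular for $k'\ge k$.

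Cover $I$ by at most $|I|L_{k'}+1$ cells of length $1/L_{k'}$. By Lemma 2, on a given cell $M_{k',j}$ deviates from its starting value by more than $k'^3L_{k'}^{j-3/2}$ with probability at most $2e^{-k'^4/2}$. The times $t,t'$ lie in equal or adjacent cells. Summing over cells, $j$ and $k'$ gives

$$P(\text{not $k$-regular on }I)\le P\Big(\sup_{I\cap[0,\zeta)}K>k\Big)+(1+|I|)e^{-k^4/3}.\tag{23}$$

Now take a $k$-regular path, and let $J\subset I\cap[0,\zeta)$ be an interval on which $\mathcal N_{k+2}\le1$. There $|\chi_l|\le\exp((l-\frac32)k^2+Ck)$ for $2\le l\le d$. Because $\theta<1$, (15) gives

$$|F_j|\le L_k^{j-1/2},\qquad\|G_j\|\le kL_k^{j-1}\quad\text{on }J.$$

By part 1 of Lemma 2, $\int G_jdW$ and $M_{k,j}$ have the same increments on $J$. Therefore $D_j=\int(F_jdt+G_jdW)$ satisfies

$$|D_j(t)-D_j(t')|\le\delta_kR_{k,j}\qquad(t,t'\in J,\ |t-t'|\le1/L_k).\tag{24}$$

For $j=1$ this holds on all of $I\cap[0,\zeta)$, since $|F_1|,\|G_1\|\le K$.

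**Step 2: Three pathwise estimates.** Keep the path and the interval $J$ of Step 1.

*(A) Suppose a level-$k$ cycle starts at $\tau\in J$. While the cycle remains in $J$,*

$$\mathcal U_k+|\chi_1-\chi^\circ|/R_{k,1}\le k^C(\mathcal N_k(\tau)+1).$$

*If it is completed within $J$, then $\mathcal U_k\le1/k$ on its second half. At its end, $\mathcal N_k\le\mathcal N_{k-1}\le1$ and $|\chi_1|\le\varepsilon/2$.*

To see this, use the time $s=L_k(t-\tau)$ and the variables $X_1=(\chi_1-\chi^\circ)/R_{k,1}$, $X_j=\chi_j/R_{k,j}$. Equations (14) and (17) become (4). The ramp changes by at most $2^k/L_k\le\delta_kR_{k,1}$ in time $1/L_k$. So (24) lets us apply Lemma 4 with $\delta=2\delta_k$ and $\|Z(0)\|\le\sqrt d\,\mathcal N_k(\tau)$. This proves the first claim.

By (21), $\mathcal N_k(\tau)\le e^{Ck}$. On the second half of the cycle $s\ge2^{-k-1}e^{k^2}$, so (5) gives $\|Z\|\le k^Ce^{-2dk}$. The other claims follow from (21), (22) and the fact that the ramp ends at zero.

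*(B) Suppose $[t',t]\subset J$ and $\lambda<k$ on $[t',t)$. If $t-t'\ge1/L_k$, then $\mathcal N_k(t)\le C_0$. If $t-t'\le1/L_k$, then $\mathcal N_k(t)\le C_0(1+\mathcal N_k(t'))$. Here $C_0\ge1$ is a constant.*

Use $X_j=\chi_j/R_{k,j}$ for all $j$, and scale time by $L_k$. Alarm $k$ is off on $[t',t)$, so $|X_{d+1}|\le\beta_+$ there. Repeated integration of (14), with (24), gives

$$\Big|X_j(s)-\sum_{l=j}^dX_l(0)\frac{s^{l-j}}{(l-j)!}\Big|\le\beta_++d\delta_k,\qquad|s|\le1,$$

within this interval, for any choice of time origin in it. Taking the origin at $t'$ proves the second claim. For the first, take the origin at $t$. The first test in (18) and continuity give $|X_1(s)-X_1(0)|\le1$ on $[-1,0]$. Thus the polynomial $\sum_{l=2}^dX_l(0)s^{l-1}/(l-1)!$ is bounded by a constant on $[-1,0]$, and so are its coefficients.

*(C) Let $t>0$ and $[(t-1/L_k)_+,t]\subset I\cap[0,\zeta)$. Suppose $\mathcal U_k\le1/k$ on $[(t-1/L_k)_+,t)$ and $|\chi_1(t)|<\varepsilon k/(k+1)$. Then every alarm $k'\ge k$ is off at $t$.*

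The last two tests in (18) clearly fail. By (14), (21) and the case $j=1$ of (24) at level $k'$, the oscillation in the first test is at most $(\max\{1,\beta_+\}/k+\delta_{k'})R_{k',1}<R_{k',1}$.

**Step 3: Invariance.** Call a time $t_0\in I\cap[0,\zeta)$ *$k$-settled* if:

1. the window $[(t_0-1/L_{k+1})_+,t_0)$ lies in $I$, and $\mathcal U_{k+1}\le1/(k+1)$ on it;
2. $\mathcal N_k(t_0)\le C_0$ and $|\chi_1(t_0)|\le\varepsilon k/(k+1)$;
3. either $\lambda(t_0)<k$, or a level-$k$ cycle starts at $t_0$.

We claim that, on a $k$-regular path with a $k$-settled time $t_0$,

$$\lambda\le k\quad\text{and}\quad\mathcal U_{k+1}\le1\qquad\text{on }I\cap[t_0,\zeta).\tag{25}$$

Since $\lambda\le k$ implies $|u|<R_{k+1,d+1}$, it suffices to exclude a first time $t_*\in I\cap(t_0,\zeta)$ at which $\lambda>k$ or $\mathcal N_{k+1}\ge1$. Suppose such a time exists. Then (A) and (B) apply on $J=[t_0,t_*]$.

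Let $t\in(t_0,t_*]$ satisfy $\lambda(t-)<k$, and let $t'\ge t_0$ be the earliest time such that $\lambda<k$ on $[t',t)$. Either $t'=t_0$, or $t'$ ends a completed level-$k$ cycle contained in $J$. In both cases $\mathcal N_k(t')\le C_0$. So (B) gives $\mathcal N_k(t)\le C_1:=C_0(1+C_0)$.

A level-$k$ cycle starting in $[t_0,t_*)$ starts at $t_0$, or follows a lower-level cycle, or follows a completed level-$k$ cycle. In each case it starts with $\mathcal N_k\le C_1$ and $|\chi_1|\le\varepsilon k/(k+1)$. In the second case this uses the preceding paragraph and the fact that alarm $k$ was off just before. By (A) and (22), during the cycle and before $t_*$,

$$\mathcal U_k\le k^C,\qquad|\chi_1|\le\frac{\varepsilon k}{k+1}+k^C\varepsilon e^{-k}<\frac{\varepsilon(k+1)}{k+2}.$$

These bounds also hold where $\lambda<k$. Hence $\mathcal U_{k+1}\le k^Ce^{-k}\le1/(k+1)$ on $[t_0,t_*)$. Continuity gives $\mathcal N_{k+1}(t_*)<1$. Condition 1 and (C) at level $k+1$ show that no alarm above $k$ is on at $t_*$, so $\lambda(t_*)\le k$. This contradiction proves (25).

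**Step 4: Global existence and (b).** Take $I=[0,T]$. Time zero is $k$-settled for every $k\ge k_*$. By (23), almost every path is $k$-regular on $I$ for some such $k$, and then (25) holds from time zero.

Before $\min\{T,\zeta\}$ there are thus at most $2^kT$ completed cycles, and at most $k$ other cycles in succession. The variables $\chi$ and $\alpha$ are bounded there, and so is $x$ by (12). The observer in (17) is a stable linear filter started at zero, and $|\chi_1-\chi^\circ|\le2$. Its state is therefore bounded in terms of the level alone. Hence $\zeta\ge T$, and so $\zeta=\infty$ almost surely.

Every follower now satisfies $|y_i-w_i|<\varepsilon$ at all times. Lemma 5 gives $|z_i|\le|\hat z_i|+2\bar q\varepsilon<\sigma$, and Lemma 1 completes (b).

**Step 5: Descent of the level.** Put $\Delta=2^{-k}$. On a $k$-regular path, suppose $[t_0,t_0+4\Delta]\subset I$ and that (25) holds with $k+1$ in place of $k$. We show that $[t_0,t_0+4\Delta]$ contains a $k$-settled time.

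Estimates (A) and (B) apply after $t_0$ at levels $k$ and $k+1$. A cycle of either level that is running at a time $t\ge t_0+\Delta$ started no earlier than $t_0$. There are three cases.

*Case 1: $\lambda=k+1$ somewhere in $[t_0+\Delta,t_0+3\Delta]$.* The level cannot rise, so that cycle is completed at some $t_1\le t_0+4\Delta$. By (A) and (C) at level $k+1$, no alarm above $k$ is on at $t_1$, and a level-$k$ cycle starts. Estimate (A) also gives conditions 1 and 2, so $t_1$ is $k$-settled.

*Case 2: Case 1 fails, and $\lambda=k$ somewhere in $[t_0+\Delta,t_0+2\Delta]$.* That cycle is completed at some $t_1\le t_0+3\Delta$. By (A) and (C) at level $k$, we have $\lambda(t_1)=k-1$. By (A) and (21), $t_1$ is $k$-settled.

*Case 3: $\lambda<k$ on $[t_0+\Delta,t_0+2\Delta]$.* Put $t_1=t_0+2\Delta$. By (B) and (22), $\mathcal U_k\le C_0$ on $[t_1-1/L_k,t_1]$. Alarm $k$ is off at $t_1$, so (21) shows that $t_1$ is $k$-settled.

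By Step 3, (25) holds at level $k$ from time $t_0+4\cdot2^{-k}$ onward.

**Step 6: Uniform bounds.** Let $t\ge1$, and take a path that is $k$-regular on $I=[t-1,t+1]$. By Step 4, (25) holds on all of $I$ at some finite level. Step 5 lowers this level to $k$ in total time at most $\sum_{k'\ge k}4\cdot2^{-k'}\le1$. For $t<1$, use $I=[0,2]$ and apply Step 3 at time zero. In both cases (23) gives

$$P\Big(\sup_{[t,t+1]}\lambda>k\ \text{ or }\ \sup_{[t,t+1]}\mathcal U_{k+1}>1\Big)\le P\big(\sup_IK>k\big)+3e^{-k^4/3}.\tag{26}$$

The right side tends to zero uniformly in $t$ as $k\to\infty$. Together with (12) and the observer bound in Step 4, this proves (a).

If $m=1$, enlarge $C_*$ so that $k_*\ge K$. Then (26) gives

$$E\sup_{[t,t+1]}|Y_j|^p\le R_{k_*+1,j}^p+3\sum_{k\ge k_*}R_{k+2,j}^pe^{-k^4/3}\le R_{k_*+1,j}^p+C.$$

Substituting the value of $k_*$ in (16) proves (20). ∎

## VI. SHARPNESS RESULTS

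Both examples below have one follower, $b_1=1$, a scalar Brownian motion, and one healthy actuator, so that $x_{n+1}=u$.

### A. The Critical Drift Exponents

Fix $1\le m<l\le j\le n$. Consider (6) with

$$f_j=|x_l|^{p_{jl}},\qquad g_m\equiv g>0,\qquad\bar x_m(0)=0,\tag{27}$$

and all other nonlinearities and diffusion coefficients zero. The measured states are determined by the path of $Y=x_m$. A *causal controller* is any progressively measurable functional of that path and of an independent random seed. It may depend on the model and on $y_r$, but not on the unmeasured initial state. A *solution on $[0,T]$* is a weak solution with continuous paths and $\int_0^T|u|\,dt<\infty$ almost surely.

*Theorem 2:* There is $g_0$, depending only on $j-m$ and $l-m$, with the following property. For every $g\ge g_0$, every $T>0$ and every causal controller, there is an initial state from which (27) has no solution on $[0,T]$.

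The proof shows that an explosion at an unknown time can hide in the noise. Its second-moment argument follows the idea of Davis and Monroe [21] for randomly started square-root signals. The blow-up bound uses the test-function method of [22].

*Proof:* Suppose there is a solution from every initial state with $\bar x_m(0)=0$. Let $Q$ be the law under which $Y/g$ is a Brownian motion independent of the seed. For $0<h\le\min\{1,T\}$, put $A_h=\{\int_0^h|u|\,dt<1\}$, with $u$ regarded as a functional of $Y$ and the seed.

**Step 1: $Q(A_h)\to1$ as $h\to0$.** Take a solution from the zero state, and switch off the drift of $Y$ when $\int x_{m+1}^2dt$ reaches $\delta$. By Girsanov's theorem and Pinsker's inequality, the law of the modified path and the seed is within $\sqrt\delta/g$ of $Q$ in total variation. With probability tending to one as $h\to0$, the modified path equals $Y$ on $[0,h]$ and $A_h$ occurs. Now let $\delta\to0$.

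**Step 2: A family of exploding paths.** Put $a=l-m-\frac12$, $r=j-l+1$ and $p=p_{jl}$, so that $ap=a+r$. For any path $Y$, switch off $u$ once $\int|u|\,dt$ exceeds one. The response of the linear chain $x_{m+1},\dots,x_n$ to this input, from the zero state, has components bounded by one on $[0,1]$.

Let $x^\upsilon$ be the response of the nonlinear chain to the same input, with $x_l(0)=\upsilon h^{-a}$ and the other initial values zero. Here $\upsilon\in[\upsilon_0,2\upsilon_0]$. Subtracting the linear response and rescaling gives $x_l^\upsilon(ht)=h^{-a}(\phi(t)+\gamma(t))$ for $t\le1$, up to explosion. The function $\gamma$ is independent of $\upsilon$, $|\gamma|\le1$, and

$$\phi^{(r)}=|\phi+\gamma|^p,\qquad\phi(0)=\upsilon,\qquad\phi^{(i)}(0)=0\quad(0<i<r).\tag{28}$$

All derivatives of $\phi$ up to order $r$ are nonnegative. For large $\upsilon_0$ we have $\phi/2\le\phi+\gamma\le p\phi$. The constants in this step and the next depend only on $a$ and $r$.

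Let $[t,t_1]$ lie in the interval of existence, and fix an integer $n_0\ge ap$. Multiply (28) by $(t_1-s)^{n_0}$ and integrate by parts $r$ times. The boundary terms are nonpositive, so

$$2^{-p}\int_t^{t_1}\phi^p(t_1-s)^{n_0}ds\le n_0^r\int_t^{t_1}\phi\,(t_1-s)^{n_0-r}ds.$$

By Young's inequality, the left side is at most $C(t_1-t)^{n_0+1-ap}$. Since $\phi$ is nondecreasing, $\phi(t)\le C(t_1-t)^{-a}$. Fix $\upsilon_0$ so large that this forces an explosion time $t_\upsilon\le1/2$. Letting $t_1\uparrow t_\upsilon$ and integrating $l-m-1$ times yields

$$|x_{m+1}^\upsilon(ht)|\le Ch^{-1/2}(t_\upsilon-t)^{-1/2}.\tag{29}$$

**Step 3: Separation of explosion times.** Let $\upsilon=(1+\eta)\upsilon'$ with $0<\eta\le1$. Write $\phi,\hat\phi$ for the solutions from $\upsilon,\upsilon'$. We claim that

$$t_{\upsilon'}-t_\upsilon\ge c\eta^C.\tag{30}$$

Bernoulli's inequality and $\hat\phi+\gamma\le p\hat\phi$ give $((1+\eta)\hat\phi+\gamma)^p\ge(1+\eta)(\hat\phi+\gamma)^p$. The right side of (28) increases with $\phi\ge1$. So comparison gives $\phi^{(i)}\ge(1+\eta)\hat\phi^{(i)}$ for $0\le i<r$.

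Let $t_1$ be the time at which $\hat\phi=\Lambda/\eta$, where $\Lambda=\max\{2\upsilon_0,6p/(p-1)\}$. By (28), $\hat\phi^{(i)}(t_1)\le C\eta^{-p}$ for $i<r$. The local existence estimate for (28) then gives $t_{\upsilon'}-t_1\ge c\eta^C$. This proves (30) if $t_\upsilon\le t_1$.

Otherwise define $\vartheta>1$ by $\vartheta^{a+r}=(1+\eta)/(1+\eta/2)$, and put

$$\psi(t)=(1+\eta/2)\,\vartheta^a\,\hat\phi\big(t_1+\vartheta(t-t_1)\big),\qquad t\ge t_1.$$

Then $\psi^{(i)}(t_1)\le\phi^{(i)}(t_1)$ for $i<r$. For $\hat\phi\ge\Lambda/\eta$ we have $(1+\eta/2)^{1/p}(\hat\phi+1)\le(1+\eta/2)\hat\phi-1$. Hence $\psi^{(r)}\le(\psi-1)^p\le(\psi+\gamma)^p$. Comparison gives $\phi\ge\psi$, so $t_\upsilon-t_1\le(t_{\upsilon'}-t_1)/\vartheta$. Since $1-1/\vartheta\ge c\eta$, (30) follows.

Combining (29) and (30), for every path $Y$ and all $\upsilon>\upsilon'$,

$$\int_0^{ht_\upsilon}|x_{m+1}^\upsilon x_{m+1}^{\upsilon'}|\,dt\le C_2\Big(1+\log\frac{2\upsilon_0}{\upsilon-\upsilon'}\Big).\tag{31}$$

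**Step 4: A second-moment bound.** For $R>2\upsilon_0h^{-a}$, let $\tau_R^\upsilon<h/2$ be the first time at which $|x_l^\upsilon|=R$. Under $Q$, define

$$Z_R^\upsilon=\exp\Big(\frac1{g^2}\int_0^{\tau_R^\upsilon}x_{m+1}^\upsilon dY-\frac1{2g^2}\int_0^{\tau_R^\upsilon}(x_{m+1}^\upsilon)^2dt\Big),$$

choosing a version jointly measurable in $\upsilon$. The integrand is bounded, so $E_QZ_R^\upsilon=1$. The product $Z_R^\upsilon Z_R^{\upsilon'}$ is a mean-one stochastic exponential times the exponential of the covariation. For $g^2\ge g_0^2:=2C_2$, (31) therefore gives

$$E_Q[Z_R^\upsilon Z_R^{\upsilon'}]\le C|\upsilon-\upsilon'|^{-1/2}.$$

Let $Z_R$ be the uniform average of $Z_R^\upsilon$ over $[\upsilon_0,2\upsilon_0]$. Then $E_QZ_R^2\le C$, independently of $h$ and $R$. By Step 1 we can fix $h$ such that, for all these $R$,

$$E_Q[Z_R;A_h]\ge1-\sqrt{C\,Q(A_h^c)}\ge\tfrac12.\tag{32}$$

**Step 5: Contradiction.** Let $P_\upsilon$ govern the assumed solution from the initial state indexed by $\upsilon$. Let $S$ be the first time at which $\int|u|\,dt=1$ or $|x_l|=R$, capped at $h$. By Girsanov's theorem there is an equivalent measure $P'$ under which $Y'=gW+\int_0^{\min\{t,S\}}x_{m+1}ds$, together with the seed, has law $Q$.

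Up to time $S$ we have $Y'=Y$, and the unmeasured state equals $x^\upsilon(Y')$. If $Y'\in A_h$, it follows that $S=\tau_R^\upsilon(Y')$ and $dP_\upsilon/dP'=Z_R^\upsilon(Y')$. Thus

$$E_Q[Z_R^\upsilon;A_h]\le P_\upsilon\Big(\sup_{[0,h]}|x_l|\ge R\Big)\longrightarrow0\qquad(R\to\infty).$$

Dominated convergence in $\upsilon$ now contradicts (32). ∎

*Remark 3:* If any one drift exponent $\theta p_{jl}$ in (9) is replaced by a number at least $p_{jl}$, the enlarged class contains (27). Theorems 1 and 2 therefore determine exactly which drift exponents allow a global result for the whole class. We do not claim that the diffusion exponents are sharp.

### B. The Cost of Precision

*Theorem 3:* Consider (6) with $g_1\equiv1$ and all other $f_j,g_j$ zero. Suppose a progressively measurable, locally integrable input achieves $E|y(t)-y_r(t)|\le\sigma_\infty$ for all $t\ge T_s$. Then

$$\sup_{t\ge T_s}E|x_j(t)|\ge\frac{(j-1)!}{(2\pi)^{j-1}}\,\sigma_\infty^{-(2j-3)},\qquad2\le j\le n+1.$$

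*Proof:* For $t\ge T_s$ and $h>0$, Taylor's formula gives

$$y(t+h)-y_r(t+h)=\Xi+W(t+h)-W(t)+\int_t^{t+h}\frac{(t+h-s)^{j-2}}{(j-2)!}x_j(s)\,ds,$$

where $\Xi$ is known at time $t$. The Brownian increment is symmetric and independent of $\Xi$, so $E|\Xi+W(t+h)-W(t)|\ge\sqrt{2h/\pi}$. Hence

$$\sqrt{2h/\pi}\le\sigma_\infty+\frac{h^{j-1}}{(j-1)!}\sup_{s\ge T_s}E|x_j(s)|.$$

Take $h=2\pi\sigma_\infty^2$. ∎

*Remark 4:* Use (3) with fixed $\sigma_0,\varsigma,T_s$ and $\varepsilon=\sigma_\infty/(4\bar q)$. By Lemma 5, the constant in (20) is uniform as $\sigma_\infty\to0$. So (20) matches Theorem 3 up to a factor $\sigma_\infty^{-o(1)}$. In particular, the input exponent $2n-1$ cannot be lowered over the class, even with the full state and the model available.

## VII. CONCLUSIONS

Under Assumptions 1–3, prescribed-time precision BCT can be achieved globally and with probability one from partial state measurements, without approximating the dynamics. The admissible drift exponents in the unmeasured states are exactly those strictly below $p_{jl}$. Under output feedback, the control effort has the optimal exponent in the precision. The sharp diffusion exponents and the case of unknown control directions are not settled here.
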